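# NONCONVERGENCE AND UNDECIDABILITY OF A CHOICE RULE FOR THE SIMPLIFIED PRIMAL INTEGER PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Glover's second choice rule for the simplified primal integer programming algorithm, published with a proof of finiteness, is shown to run forever on a bounded problem in four variables. Three variables do not suffice. When ties are broken as in Glover's numerical example, termination is undecidable for bounded problems in nine variables, so no computable function bounds even the runs that stop. A corrected rule is proved finite under a rank condition, and the required rank cannot be lowered.

THE SIMPLIFIED primal algorithm of YOUNG[9] and GLOVER[4] solves an integer program through a sequence of feasible integer solutions. A reference equation determines the pivot column, and a choice rule determines the equation from which each cut is taken. Young's rule, and Glover's Rules 1 and 3, obtain finiteness by periodically reducing coefficients that have grown too large. Glover's Rule 2 asks much less: from time to time, one raises the objective coefficient of the pivot column for as long as this is possible. The numerical example of reference 4 is solved with a greedy version of this rule.

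Without a reference equation the method is known to fail. MATHIS[7] gave a cycling example, and a later report[2] gave one in which the pivot column is forced. These examples do not apply to the simplified algorithm, in which no matrix can recur. ARNOLD AND BELLMORE[1] observed long patterned sequences of pivots in Glover's algorithm and showed how to skip them. We know of no earlier correction to Rule 2.

We show that Rule 2 is not finite. The counterexample uses a reference equation that meets both of Glover's prescriptions, and it involves no ties. For any fixed number of pivots, it can be adjusted to defeat a look-ahead of that depth on the same criterion. We then show that Glover's greedy rule can carry out an arbitrary computation, by making it play the vector games of CONWAY.[3] Finally, we identify the faulty step in the original argument and determine how much additional information repairs it. Rules 1 and 3, and Young's rule, are not affected.

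## DESCRIPTION OF THE PROBLEM

The problem is to maximize $ct$ subject to $Qt\le b$, $t\ge0$ and $t$ integer, where $Q$ is $m\times n$. We assume throughout that the data are integers, that $b\ge0$, and that the linear relaxation has a bounded feasible region. The symbols $t_j$ always denote the original variables.

Each equation of the current matrix $A=(a_{ij})$ corresponds to a fixed linear form. We put $f_0=-c$, let $f_1,\dots,f_m$ be the rows of $Q$, and put $f_{m+j}(t)=-t_j$. The reference equation $r$ is a further valid constraint, with integer form $f_r$. Write $F=(f_0,f_1,\dots)$.

At every stage there is a basis $g_1,\dots,g_n$ of $\mathbb Z^n$ such that the columns of $A$ are
$$A_j=F(g_j),\qquad (j=1,\dots,n).$$
Column $A_0$ contains the objective value and the slacks at the current integer point. Initially this point is $0$ and $g_j$ is the unit vector $e_j$. The matrix is *dual feasible* if $a_{0j}\ge0$ for all $j\ge1$, and the current point is then optimal.

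## THE SIMPLIFIED PRIMAL ALGORITHM (SPA)

Let $[\,\cdot\,]$ denote rounding down, let $\prec$ denote lexicographic order, and put $A_j^*=A_j/a_{rj}$ when $a_{rj}\ne0$. The SPA pivots on GOMORY's[5] all-integer cut as follows.

1. Stop if $A$ is dual feasible. Otherwise let $s$ give the lexicographically least $A_j^*$ among the $j\ge1$ with $a_{rj}>0$. We call $p=g_s$ the *pivot vector*.

2. Let $\theta$ be the least ratio $a_{i0}/a_{is}$ over the $i\ne0$ with $a_{is}>0$. Such an equation $i$ is *eligible* if $[a_{i0}/a_{is}]\le\theta$. Choose an eligible equation $i$ as the *source*.

3. Add $[\theta]p$ to the current point, put
$$\bar g_s=-p,\qquad \bar g_j=g_j-[f_i(g_j)/f_i(p)]\,p\quad(j\ne s),\tag{1}$$
and return to instruction 1.

Bars refer to the next matrix. If $\theta<1$, the point does not move, and the eligible equations are exactly the $i\neq 0$ with $a_{is}>a_{i0}$.

The reference equation must initially satisfy two conditions: $A_j\prec0$ implies $a_{rj}>0$, and $a_{rj}<0$ implies $A_j^*\prec A_s^*$. Both hold if all its coefficients are positive. Glover proposes two ways of forming it. One is to bound the sum
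$$\rho(t)=t_1+\dots+t_n.$$
The other is to weight the constraints by an optimal solution of the dual linear program.

We use three facts from Theorems 2–4 of reference 4 and the accompanying discussion. They hold for every choice of source.

(F1) If $A$ is not dual feasible, then $s$ exists and $a_{0s}<0$. After the pivot, $\bar A_j^*\succ A_s^*$ whenever $\bar a_{rj}>0$.

(F2) If $i$ is the source and $\bar A$ is not dual feasible, then $0\le\bar a_{i\bar s}<a_{is}$.

(F3) If $\bar a_{r\bar s}<a_{rs}$, then $\bar a_{0\bar s}>a_{0s}$.

We set $\bar a_{0\bar s}=0$ when $\bar A$ is dual feasible. A matrix is *stalled* if no eligible source gives $\bar a_{0\bar s}>a_{0s}$. The two rules at issue can now be stated.

*Rule 2:* At finite intervals, begin a stretch of pivots each of which raises $a_{0s}$, and continue the stretch until the matrix is stalled.

*Rule G:* At every pivot, take a source that maximizes $\bar a_{0\bar s}$. Among these, take one that maximizes the sum of the negative $\bar a_{0j}$. Among those, take the one of least index.

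Rule G is the instance of Rule 2 used in Glover's numerical example.

Our constructions rest on the following description of a pivot. Suppose that $c=f_r=\rho$ and that $\rho(p)=1$. Call the vectors $d_j=g_j-\rho(g_j)p$, for $j\ne s$, the *edges*. The *multiplier* of $d_j$ for source $i$ is
$$\mu_j=-[f_i(d_j)/\lambda],\qquad\text{where }\lambda=f_i(p).$$

LEMMA 1. *Under these assumptions:*

*(a) The new basis consists of $-p$ and the vectors $d_j+\mu_jp$. Thus $\bar a_{0j}=-\mu_j$ for $j\ne s$.*

*(b) Among the $j$ with $\mu_j>0$, the index $\bar s$ gives the lexicographically least $F(d_j)/\mu_j$.*

*(c) If $\mu_{\bar s}=1$ and $d=d_{\bar s}$, the new pivot vector is $p+d$. The new edges are $d$ and the vectors $d_j-\mu_jd$ for $j\ne s,\bar s$.*

*Proof.* Adding an integer multiple of $p$ to $g_j$ does not change $\bar g_j$ in (1). This gives (a), since $\rho(d_j)=0$. For $\mu_j>0$ we have $\bar A_j^*=F(p)+F(d_j)/\mu_j$, which gives (b). Applying the definition of an edge to the vectors in (a) gives (c).

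## NONCONVERGENCE OF RULE 2

For positive integers $L$ and $N$, let $P(L,N)$ be the problem of maximizing $t_1+t_2+t_3+t_4$ subject to the following constraints, taken in this order:
$$\begin{aligned}
t_4&\le N,\\
t_2+t_3&\le1,\\
2t_1+t_2+3t_3-2Lt_4&\le3,\\
t_1+2t_2-Lt_4&\le2,\\
t_1+t_2+t_3&\le2.
\end{aligned}$$

The first and last constraints add up to $\rho\le N+2$, which we take as the reference equation. The feasible point $(2,0,0,N)$ attains this bound. So does $(\frac32,\frac14,\frac14,N)$, which is positive and leaves the three middle constraints slack. By complementary slackness, $(1,0,0,0,1)$ is the only optimal dual solution. Hence both of Glover's prescriptions give our reference equation.

THEOREM 1. *On $P(L,N)$ there is exactly one run of the SPA in which every source maximizes $\bar a_{0\bar s}$. This run obeys Rule 2 and is infinite. From the first pivot onward its objective value is $1$, although the optimum is $N+2$.*

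*Proof.* The first pivot vector is $e_1$. Here $\theta=3/2$, and only equation 3 is eligible. The point moves to $e_1$. Put
$$u=e_2-e_1,\qquad v=e_3-e_1,\qquad y=Le_1+e_4.$$
The slacks at $e_1$ and the values of the forms are:

$$\begin{array}{c|cccccccccc}
i&1&2&3&4&5&6&7&8&9&r\\\hline
a_{i0}&N&1&1&1&1&1&0&0&0&N+1\\
f_i(e_1)&0&0&2&1&1&-1&0&0&0&1\\
f_i(u)&0&1&-1&1&0&1&-1&0&0&0\\
f_i(v)&0&1&1&-1&0&1&0&-1&0&0\\
f_i(y)&1&0&0&0&L&-L&0&0&-1&L+1
\end{array}\tag{2}$$

Let $p_0=e_1$, and obtain $p_{k+1}$ from $p_k$ by adding $u$ for even $k$ and $v$ for odd $k$. We claim that after $k$ pivots the pivot vector is $p_k$ and the edges are
$$u,\qquad v,\qquad y-(L+1)p_k.$$
This holds for $k=0$. For $k\ge1$, the claim and (2) give $\theta<1$, and the eligible equations are of two kinds.

The first kind is equation 3 for even $k$ and equation 4 for odd $k$. Here $\lambda=2$. The edge $p_{k+1}-p_k$ has multiplier $1$, the other of $u,v$ has multiplier $0$, and the third edge has multiplier $L+1$. The form $f_1$ vanishes on $u$ and $v$ and is positive on the third edge. By Lemma 1, $\bar a_{0\bar s}=-1$, and this source reproduces the claim for $k+1$. The same calculation covers $k=0$.

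The second kind is equation 2 for $k\ge2$ and equation 6 for $k\ge3$. Here $\lambda\ge2$, so $u$ and $v$ have multiplier $0$. The third edge has multiplier at least $L+1$. Hence $\bar a_{0\bar s}\le-L-1\le-2$.

The source of the first kind is therefore the unique maximizer, and the claim holds for all $k$. Since $a_{0s}=-1$ throughout, every matrix is stalled, and the run obeys Rule 2.† This completes the proof.

† Since $a_{rj}=-a_{0j}$, the run also obeys the variant in reference 4 that lowers $a_{rs}$ instead of raising $a_{0s}$. No valid optimality test, including Glover's Theorem 5, can stop it, because the current point is not optimal.

One might hope that looking several pivots ahead would reveal a way out. No fixed depth is enough.

THEOREM 2. *Suppose that a run on $P(L,N)$ departs at some pivot from the run of Theorem 1. Whatever sources are chosen afterward, each of the next $L$ matrices has $a_{00}=1$ and $a_{0s}\le-2$.*

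*Proof.* The map $\pi=(f_5,f_1)$ takes $\mathbb Z^4$ onto $\mathbb Z^2$, and its kernel is generated by $u$ and $v$. Write $\pi(p)=(\alpha,\beta)$, so that $a_{0s}=-\alpha-\beta$. We show that the $l$th matrix after the departure, for $1\le l\le L$, has these properties:

(i) the point is $e_1$;

(ii) the basis consists of $p$, two vectors congruent to $u$ and $v$ modulo $p$, and a fourth vector $g$;

(iii) $\beta\ge1$ and $\alpha/\beta\ge L-l+1$.

The departure uses equation 2 or 6. It leaves the basis $u,v,-p_k,y+jp_k$ for some $j\ge0$, and the last of these is the pivot vector. This settles $l=1$.

Let $l<L$. Then $\alpha\ge2>a_{50}$, so the point does not move and the source $i$ has $\lambda>a_{i0}$. By (2), $f_i(u)$ and $f_i(v)$ lie between $-1$ and $a_{i0}$, and at most one of them is negative. The two vectors in (ii) therefore become $u$ and $v$, except that $p$ is added to the one on which $f_i$ is negative.

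The vectors $\pi(p)$ and $\pi(\bar g)=(\alpha',\beta')$ form a basis of $\mathbb Z^2$. If $\rho(\bar g)>0$, the ratio $f_1/\rho$ thus differs at $p$ and $\bar g$, and by (F1) it is larger at $\bar g$.

If $f_i(u)$ or $f_i(v)$ is negative, it follows that the new pivot vector is $p+u$ or $p+v$. Then $(\alpha,\beta)$ is unchanged and (ii) persists.

Otherwise only $\bar g$ can have $\rho>0$. It must do so, since $e_1$ is not optimal. Thus $\bar g$ is the new pivot vector, (ii) persists, and $\beta'\ge1$. Moreover
$$|\alpha/\beta-\alpha'/\beta'|=1/(\beta\beta')\le1,$$
which gives (iii). Finally, (iii) implies $\alpha+\beta\ge2$, and the theorem follows.

Consequently, a rule that looks at most $L$ pivots ahead will run forever on $P(L,N)$ if, other things being equal in $a_{00}$, it prefers a continuation whose values of $a_{0s}$ are all strictly larger.

## UNDECIDABILITY OF TERMINATION

The two alternating pivots of Theorem 1 can serve as a clock. We now add columns that act as counters, and offer several sources at every second pivot. A source that would overdraw a counter makes $\bar a_{0\bar s}$ worse, so Rule G rejects it.

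A *vector game*[3] of dimension $D$ consists of a nonempty list $\delta^1,\dots,\delta^H\in\mathbb Z^D$ and a nonnegative initial position $\xi^0\in\mathbb Z^D$. A vector $\delta^\sigma$ is *legal* at position $\xi$ if $\xi\ge\delta^\sigma$. A move subtracts the first legal vector of the list. The game halts when none is legal.

THEOREM 3. *Given a vector game in which every $\delta^\sigma$ has a positive component, one can construct a bounded problem with $D+5$ variables, $H+7$ constraints and optimum $2$ that has the following properties. The reference equation $\rho\le2$ meets both of Glover's prescriptions. If the game halts after $T$ moves, the SPA with Rule G stops after exactly $2T+4$ pivots. Otherwise it runs forever with objective value $0$.*

*Proof.* Multiply all the data of the game by $3$, so that each positive component of a $\delta^\sigma$ is at least $3$. Put $\delta^0=-\xi^0$. For $0\le\sigma\le H$ define
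$$K=\max_\sigma\sum_j|\delta_j^\sigma|,\qquad \kappa^\sigma=K-\sum_j\max(\delta_j^\sigma,0).$$
Then $0\le\kappa^\sigma\le K$.

A basis of $\mathbb Z^{D+5}$ is formed by $e_1$ and
$$u=e_2-e_1,\quad v=e_3-e_1,\quad y=e_1+e_4,\quad w=e_5-e_1,\quad z_j=e_{5+j}-e_1\quad(1\le j\le D).$$
We maximize $\rho$ subject to the following constraints, in the order shown. Each form is specified by its values on this basis.

$$\begin{array}{l|cccccc|c}
\text{form}&e_1&u&v&y&w&z_j&\text{bound}\\\hline
f_1=t_4+Kt_5&0&0&0&1&K&0&1\\
f_2=t_2&0&1&0&0&0&0&0\\
f_3=\sum_j t_{5+j}&0&0&0&0&0&1&0\\
f_4=t_3&0&0&1&0&0&0&0\\
O&1&2K&-2K&0&K&K&1\\
E_0&2&-1&0&0&-2\kappa^0&-2\delta_j^0&1\\
E_\sigma\ (\sigma=1,\dots,H)&2&-1&1&0&-2\kappa^\sigma&-2\delta_j^\sigma&1\\
\rho&1&0&0&2&0&0&2
\end{array}$$

The point $y$ is feasible, so the optimum is $2$. Unit weight on the last constraint is an optimal dual solution. This verifies the assertion about the reference equation.

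Define $p_k$ from $e_1,u,v$ as before. Say that the algorithm is in *state $(l,\xi)$*, where $\xi\ge0$, if the point is $0$, the pivot vector is $p_{2l}$, and the edges are
$$u,\quad v,\quad y-2p_{2l},\quad w-C(u+v),\quad z_j+\xi_j(u+v)\tag{3}$$
for some $C$ with $0\le C\le Kl$. We call the last three types the $y$-edge, the $w$-edge and the $z$-edges. The algorithm starts in state $(0,0)$.

*Even pivots.* In state $(l,\xi)$, the equations $E_1,\dots,E_H$ are eligible and $O$ is not. Equation $E_0$ is eligible only for $l=0$, where $C=0$ and $\xi=0$. For each eligible $E_\sigma$ we have $\lambda=2$, and the multipliers of the edges (3) are
$$1,\quad0,\quad2,\quad\kappa^\sigma,\quad\delta_j^\sigma.$$
The positive multipliers add up to $K+3$ for every $\sigma$.

By Lemma 1(b), the $y$-edge and $w$-edge lose to $u$, since $f_1$ is positive on them. The vector $(f_1,f_2,f_3,f_4)$ equals $(0,1,0,0)$ on $u$ and $(0,\xi_j,1,\xi_j)$ on the $j$th $z$-edge. Hence $u$ wins exactly when $\xi_j\ge\delta_j^\sigma$ for all $j$.

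If $\delta^\sigma$ is illegal, a $z$-edge therefore wins, and $\bar a_{0\bar s}\le-3$. If it is legal, then $\bar a_{0\bar s}=-1$, the new pivot vector is $p_{2l+1}$, and the new edges are
$$u,\quad v,\quad y-2p_{2l+1},\quad w-(C+\kappa^\sigma)u-Cv,\quad z_j+(\xi_j-\delta_j^\sigma)u+\xi_jv.\tag{4}$$

*Odd pivots.* At (4), no $E_\sigma$ is eligible, while $O$ is eligible with $\lambda=2K+1$. For $|x|\le K$ we have
$$K-2Kx=-x\lambda+(K+x),\qquad 0\le K+x<\lambda.$$
Taking $x=\kappa^\sigma$ and $x=\delta_j^\sigma$ shows that the multipliers of the edges (4) are
$$0,\quad1,\quad2,\quad\kappa^\sigma,\quad\delta_j^\sigma.$$
The vector $(f_1,f_2,f_3)$ is zero on $v$ and lexicographically positive on every other edge. Hence $v$ wins, $\bar a_{0\bar s}=-1$, and the result is state $(l+1,\xi-\delta^\sigma)$.

*Other sources.* When the pivot vector is $p_k$, the only other eligible forms are $t_2$ for $k\ge1$, and $t_3$ and $-t_1$ for $k\ge2$. All three are nonnegative on $u$, $v$ and the $z$-edges of (3) and (4). Thus only the $y$-edge and $w$-edge can have positive multipliers.

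For $t_2$ or $t_3$, the $y$-edge has multiplier $2$. The $w$-edge has value at least $-K\lambda$, and so has multiplier at most $K$. Comparing $f_1/\mu$ shows that the $y$-edge wins, and $\bar a_{0\bar s}=-2$.

For $-t_1$ we have $\lambda=k-1$. The $y$-edge has value $-1-2\lambda$ and multiplier $3$. The $w$-edge has value at least $-Kk\ge-2K\lambda$, and so has multiplier at most $2K$. The $y$-edge again wins, and $\bar a_{0\bar s}=-3$.

*The choices of Rule G.* In state $(0,0)$ only $\delta^0$ is legal, so $E_0$ is chosen. At every odd pivot $O$ is chosen. Two pivots therefore lead to state $(1,\xi^0)$.

Suppose that $l\ge1$ and that some $\delta^\sigma$ with $\sigma\ge1$ is legal in state $(l,\xi)$. The first criterion of Rule G retains exactly the $E_\sigma$ with legal vectors. The second does not distinguish among them, and the third takes the first. Each pair of pivots thus makes one move of the game.

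If the game halts, Rule G chooses $t_2$ or $t_3$, and the new pivot vector is $y$. The basis vector obtained from the $w$-edge has $f_1=K$ and $\rho\le K$. All remaining basis vectors have $f_1=0$ and $\rho\le0$. Now $\theta=1$, equation 1 is eligible, and by (1) it yields dual feasibility. Rule G therefore stops after this one further pivot. The total is $2+2T+2$, which completes the proof.

THEOREM 4. *There is a fixed $m$ for which it is undecidable whether the SPA with Rule G and reference equation $\rho\le2$ stops on a given bounded problem with nine variables and $m$ constraints. On those of these problems for which it does stop, the number of pivots is bounded by no computable function of the length of the data.*

*Proof.* We use MINSKY's theorem[8] that there is a fixed two-counter program for which halting, as a property of the initial counter values, is undecidable. Its instructions have positive labels, and label $0$ means halt. An instruction either increments a counter and jumps, or tests a counter. A test decrements the counter and takes one jump if the counter is positive, and takes another jump otherwise.

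The encoding as a vector game is routine. Represent counters $(n_1,n_2)$ and label $q$ by either $(n_1,n_2,q,0)$ or $(n_1,n_2,0,q)$. For each branch from $q$ to $q'$ that adds $\Delta\in\mathbb Z^2$ to the counters, list the two vectors
$$(-\Delta,\,q,\,-q')\qquad\text{and}\qquad(-\Delta,\,-q',\,q).$$
Order the list by decreasing $q$, putting the decrementing branch of each test before its other branch.

At $(n_1,n_2,q,0)$, all vectors of the second form are illegal, as are all those belonging to larger labels. The first legal vector therefore executes instruction $q$ correctly. The other representation is symmetric, and at label $0$ no vector is legal. Theorem 3 with $D=4$ now gives the first assertion. A computable bound on the terminating runs would decide termination, so the second follows.

The problems of Theorem 3 are themselves easy. Choosing equation 2 at the third pivot and equation 1 at the fourth solves every one of them.

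## RESTORING FINITE CONVERGENCE

The justification of Rule 2 in reference 4 finds a component $a_{qs}^*$ that eventually never decreases along the run. It then applies this monotonicity to a trial pivot with source $q$. But the trial pivot need not belong to the run. It may increase an earlier component and decrease component $q$. The next lemma retains the valid part of Glover's argument and adds a bound on dimension. By *late* we mean after some finite number of pivots.

LEMMA 2. *Suppose that an infinite run obeys Rule 2. There are an index $q\ge1$ and numbers $\gamma_0,\dots,\gamma_{q-1}$ such that the subspaces*
$$W_j=\{x\in\mathbb R^n: f_i(x)=\gamma_if_r(x)\text{ for }0\le i\le j\},\qquad (j<q)$$
*have the following properties:*

*(a) Every late pivot vector lies in $W_{q-1}$.*

*(b) At every late stalled matrix, equation $q$ is eligible, and choosing it would give a pivot vector outside $W_{q-1}$.*

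*(c) The dimension of $W_{q-1}$ is at least $3$.*

*Proof.* Each move of the point raises $a_{00}$ by an integer. Hence $A_0$ is eventually constant and $\theta<1$. Each stretch of Rule 2 is finite, since $a_{0s}$ is a negative integer. There are thus infinitely many stalled matrices.

At a stalled matrix, (F3) shows that every eligible source $i$ gives $\bar a_{r\bar s}\ge a_{rs}$. By (F2) it therefore gives
$$\bar a_{i\bar s}^*<a_{is}^*.\tag{5}$$
This is impossible for $i=r$. Hence $a_{rs}\le a_{r0}$ at all late stalled matrices.

By (F1), some component of $A_s^*$ is not eventually constant. Let $q$ be the first, and let $\gamma_i$ be the final values of its predecessors. This gives (a).

The component $a_{qs}^*$ is eventually nondecreasing, and at late stalled matrices its denominator is at most $a_{r0}$. If bounded, it would become constant. So it tends to infinity, and $q\ge1$. Since $a_{rs}\ge1$, equation $q$ is eligible at every late matrix. When the matrix is stalled, (5) and (F1) show that source $q$ would change an earlier component. This gives (b).

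Suppose (c) fails. Then the late points $p/f_r(p)$ lie on a line, along which they move monotonically to infinity in some direction $e$. A form with $f_i(e)<0$ is eventually negative at these points, so every late source $i$ has $f_i(e)\ge0$. Thus $\bar a_{i\bar s}^*\ge a_{is}^*>0$, and (F2) forces $\bar a_{r\bar s}<a_{rs}$. A positive integer cannot decrease at every late pivot, and the lemma is proved.

This suggests the following amendment, for a fixed $h\ge0$.

*Rule $2_h$:* Follow Rule 2. At the stalled matrix that ends each stretch, take a source that lexicographically maximizes $(\bar a_{0\bar s}^*,\dots,\bar a_{h\bar s}^*)$.

THEOREM 5. *For bounded problems:*

*(a) Rule 2 is finite when $n\le3$.*

*(b) Rule $2_h$ is finite whenever $f_r,f_0,\dots,f_h$ have rank at least $n-2$.*

*(c) For every $n\ge4$, there are a problem and an $h$ for which this rank is $n-3$ and Rule $2_h$ permits an infinite run.*

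*Proof.* In an infinite run, Lemma 2 provides a proper subspace of $\mathbb R^n$ of dimension at least $3$. This proves (a).

For (b), suppose the run is infinite and put $h'=\min(h,q-1)$. We claim that $W_{h'}=W_{q-1}$. This needs proof only if $h<q-1$. In that case the common kernel of $f_r,f_0,\dots,f_h$ has dimension at most $2$, so $W_h$ has dimension at most $3$. Since $W_h\supseteq W_{q-1}$, Lemma 2(c) proves the claim.

At a late stalled matrix, source $q$ would therefore change one of the components $0,\dots,h'$ of $A_s^*$. By (F1), the first change would be an increase. The source prescribed by Rule $2_h$ must then also change one of these components, contrary to Lemma 2(a).

For (c), add variables $t_5,\dots,t_n$ to $P(1,1)$, with coefficient $1$ in the objective and in the reference equation. Place the constraints $t_j\le0$ for $j\ge5$ first, and take $h=n-4$. The rank is then $n-3$.

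Along the run of Theorem 1, neither the new equations nor equation $r$ is ever eligible. No eligible source changes the new basis vectors $e_j$. These vectors lose every lexicographic comparison to an old basis vector with $\rho>0$, and each eligible source leaves such an old vector. Every eligible source therefore gives the same leading components $(-1,0,\dots,0)$. The infinite run thus obeys Rule $2_h$, which completes the proof.†

† Another repair, close to Glover's Rule 1, is to take the eligible equation of least index at the end of each stretch. At a late stalled matrix this index is at most $q$, so (5) contradicts the eventual monotonicity of components $0,\dots,q$. For later work on primal cutting plane methods, see reference 6.

## A NUMERICAL EXAMPLE

The initial matrix of $P(1,1)$ is shown below. The pivot column is the first after $A_0$, and the selected source is marked $**$.

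$$\begin{array}{rr|rrrr}
&0&-1&-1&-1&-1\\\hline
1&1&0&0&0&1\\
2&1&0&1&1&0\\
{**}\,3&3&2&1&3&-2\\
4&2&1&2&0&-1\\
5&2&1&1&1&0\\
6&0&-1&0&0&0\\
7&0&0&-1&0&0\\
8&0&0&0&-1&0\\
9&0&0&0&0&-1\\
r&3&1&1&1&1
\end{array}$$

After $2l+1$ pivots the matrix is as follows, with columns reordered to put the pivot column first. Single asterisks mark the other equations that are eligible when $l\ge1$.

$$\begin{array}{rr|cccc}
&1&-1&1&0&-2\\\hline
1&1&0&0&0&1\\
{*}\,2&1&2l+1&-2l&1&0\\
3&1&1&-2&1&0\\
{**}\,4&1&2&-1&-1&0\\
5&1&1&-1&0&1\\
{*}\,6&1&2l&1-2l&1&-1\\
7&0&-l-1&l&0&0\\
8&0&-l&l&-1&0\\
9&0&0&0&0&-1\\
r&2&1&-1&0&2
\end{array}$$

The next pivot gives:

$$\begin{array}{rr|cccc}
&1&-1&1&0&-2\\\hline
1&1&0&0&0&1\\
{*}\,2&1&2l+2&-2l-1&1&0\\
{**}\,3&1&2&-1&-1&0\\
4&1&1&-2&1&0\\
5&1&1&-1&0&1\\
{*}\,6&1&2l+1&-2l&1&-1\\
7&0&-l-1&l+1&-1&0\\
8&0&-l-1&l&0&0\\
9&0&0&0&0&-1\\
r&2&1&-1&0&2
\end{array}$$

One more pivot returns the preceding matrix with $l+1$ in place of $l$. In both matrices the selected source gives $\bar a_{0\bar s}=-1$, while equations 2 and 6 give $-2$ and $-3$. The objective remains at $1$, although the optimum is $3$.

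Here $q=2$, and $a_{2s}^*$ increases at every pivot. A trial pivot on equation 2 would make the last column the pivot column. It would raise $a_{1s}^*$ from $0$ to $1/2$ and lower $a_{2s}^*$ to $0$. This is the case omitted from the original justification of Rule 2.

## REFERENCES

1. L. R. ARNOLD AND M. BELLMORE, "Iteration Skipping in Primal Integer Programming," *Opns. Res.* **22**, 129–136 (1974).
2. CASE WESTERN RESERVE UNIVERSITY, report giving an improved counterexample to the rudimentary primal algorithm, *Research Reports from the Department of Operations* (1988), commons.case.edu/wsom-ops-reports/241.
3. J. H. CONWAY, "Unpredictable Iterations," *Proceedings of the 1972 Number Theory Conference*, University of Colorado, Boulder, 49–52 (1972).
4. FRED GLOVER, "A New Foundation for a Simplified Primal Integer Programming Algorithm," *Opns. Res.* **16**, 727–740 (1968).
5. RALPH E. GOMORY, "An All-Integer Integer Programming Algorithm," in J. F. Muth and G. L. Thompson (eds.), *Industrial Scheduling*, Prentice-Hall, 1963.
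6. A. N. LETCHFORD AND A. LODI, "Primal Cutting Plane Algorithms Revisited," *Math. Methods of Opns. Res.* **56**, 67–81 (2002).
7. S. J. MATHIS, JR., "A Counterexample to the Rudimentary Primal Integer Programming Algorithm," *Opns. Res.* **19**, 1518–1522 (1971).
8. M. L. MINSKY, *Computation: Finite and Infinite Machines*, Chapter 14, Prentice-Hall, 1967.
9. R. D. YOUNG, "A Simplified Primal (All-Integer) Integer Programming Algorithm," *Opns. Res.* **16**, 750–782 (1968).
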